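# Match is Good: Shared Parameters Make Matched Data Mixing Minimax Optimal on a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medvedev, Lyu, Li and Srebro showed that, for a fixed learning problem, it is almost always better to train with mixing proportions that differ from the test proportions. They also argued that their optimal proportions carry over to tasks with a shared representation. We determine how much of this survives when the problem is unknown. For $K$ Gaussian tasks sharing an $r$-dimensional subspace of $\mathbb R^d$, with $d\ge100K$, we find the minimax test error exactly, for every pair of mixtures and every budget. If all test proportions lie in $[r/D,d/D]$, where $D=r(d+K-r)$, then every shift is strictly harmful and adaptive mixing gains nothing. For any analytic backbone with linear heads, we find the local asymptotic minimax error. Matching is optimal exactly when no group of tasks has a larger share of the test set than of the parameters. This happens on a set of test mixtures of positive measure, unless the tasks split into two groups that share no parameters.

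## 1 Introduction

Suppose you are training one model for two customers. The first will send 90% of the queries and the second 10%. If their tasks are unrelated and errors decay as $1/n$, Medvedev et al. (2025) show that a 75/25 split of the training data gives 20% less error than the matched split. Now suppose the tasks are related. Each is described by an unknown vector in $\mathbb R^{999}$, and the two vectors are proportional. Should you still train on 75/25? Should you shift at all?

In the worst case you should not. With $N$ examples in unit Gaussian noise, matched training guarantees error $1000/N$. The best guarantee under 75/25 is $1199.2/N$, about 20% *worse*. Every other shift is harmful too, however small it is.

This example marks a limit on two conclusions of Medvedev et al. Their Theorem 7.2 says that, unless a conservation condition holds, a fixed learner on a fixed problem benefits from some shift for almost every test mixture. That shift may depend on the unknown problem. Their Section 6 models transfer by an error term that depends only on the total budget. It concludes that the proportions for independent tasks, here $q_k\propto\sqrt{p_k}$, remain optimal under shared representations and shared sparsity.

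We derive the dependence on the mixture from the statistical model, by proving lower bounds for all learners together with matching upper bounds. The mechanism is simple. Under matched training, every regular problem has the same leading error: the number of parameters divided by $N$. Under a shift, some problems become easier and others can become harder. The worst-case error therefore has a corner at the matched mixture, and a corner can remain optimal over a whole region of test mixtures.

In Section 3 we solve the shared representation model at every budget. There the square-root rule can lose a factor of order $\sqrt K$ to matched training. Section 4 treats shared sparsity. In Section 5 we consider general architectures and show that the optimal mixture is determined by counting the parameters used by each group of tasks.

## 2 Setup

**Tasks and Loss.** There are $K\ge2$ tasks, and task $k$ has an unknown vector $\theta_k$. An example from task $k$ consists of the index $k$ and a draw from $\mathcal N(\theta_k,I)$. A *model* is a set of possible tuples $\theta=(\theta_1,\dots,\theta_K)$. For test proportions $p$, the loss of an estimate is $\sum_kp_k\|\hat\theta_k-\theta_k\|^2$.

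**Training Distribution.** With budget $N$ and training proportions $q$, task $k$ receives $n_k=Nq_k$ examples. The learner sees the sample means $\bar z_k\sim\mathcal N(\theta_k,I/n_k)$, which also defines the experiment for non-integer $n_k$. Both $p$ and $q$ have positive entries. We write $p/q$ for the vector of ratios and $p(S)=\sum_{k\in S}p_k$. Corollary 3.5 covers i.i.d. mixing and regression.

**Minimax Test Error.** Let $L_N(p,q;\mathcal A,\theta)$ be the expected loss of learner $\mathcal A$. We study

$$R_N(p,q)=\inf_{\mathcal A}\sup_\theta L_N(p,q;\mathcal A,\theta),\qquad R_N^{\rm same}(p)=R_N(p,p),\qquad R_N^*(p)=\inf_qR_N(p,q).$$

**Adaptive Mixing.** An adaptive strategy chooses the task of each of its $N$ examples after seeing the earlier ones. We write $R_N^{\rm ad}(p)$ for the minimax error over all such strategies and all learners.

## 3 Shared Linear Representations

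**Model 3.1 (Shared Representation).** The vectors $\theta_1,\dots,\theta_K\in\mathbb R^d$ lie in a common unknown subspace of dimension $r$, where $1\le r<\min(d,K)$. The number of parameters is $D=r(d+K-r)$.

**Theorem 3.2 (Exact Mixing Law).** *In Model 3.1, let $w_1\ge\dots\ge w_K$ be the sorted entries of $p/q$. For all $N,p,q$,*

$$R_N(p,q)\ \ge\ \frac1N\Big(d\sum_{j\le r}w_j+r\sum_{j>r}w_j\Big).\tag{1}$$

*If $d\ge100K$, equality holds and is attained by a single learner that does not know $p$.*

Thus the $r$ most undersampled tasks each pay for $d$ parameters, and the other tasks each pay for $r$.

**Corollary 3.3 (Optimal Data Mixing Ratios).** *Let $d\ge100K$. The unique optimal training mixture is*

$$q_k^*\propto\sqrt{p_k\ell_k^*},\qquad \ell_k^*=\min\{d,\max\{r,\lambda p_k\}\},$$

*where $\lambda$ is chosen so that $\sum_k\ell_k^*=D$. Moreover,*

$$R_N^{\rm same}(p)=\frac DN,\qquad R_N^{\rm ad}(p)\ge R_N^*(p)=\frac1N\Big(\sum_k\sqrt{p_k\ell^*_k}\Big)^2.$$

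*We have $q^*=p$ if and only if $r/D\le p_k\le d/D$ for all $k$. In that case, for every $q$,*

$$R_N(p,q)\ge\Big(1+\sum_k\frac{(p_k-q_k)^2}{q_k}\Big)R_N^{\rm same}(p).$$

The example in Section 1 has $K=2$, $r=1$ and $d=999$. For $r=1$ and general $K$, matching is optimal on a fraction $(1-K/D)^{K-1}$ of the simplex. This is nearly all of it when $d\gg K^2$.

The square-root rule can be far from optimal. Take $r=1$, one majority task with $p_1=1/2$, and $K-1$ equal minority tasks. Matching is optimal. The rule $q_k\propto\sqrt{p_k}$ has $p_1/q_1=(1+\sqrt{K-1})/2$, so by (1) it needs at least $0.49(1+\sqrt{K-1})$ times as many examples for the same guarantee.

**The Learner.** Let $Y$ and $X$ be the $d\times K$ matrices with columns $\sqrt{n_k}\,\bar z_k$ and $\sqrt{n_k}\,\theta_k$. Then $Y-X$ has independent standard Gaussian entries. Write $Y^\top Y=\sum_is_iv_iv_i^\top$ with $s_1\ge\dots\ge s_K$, and set

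$$\hat X=Y\sum_i\Big(1-\frac t{s_i}\Big)_+v_iv_i^\top,\qquad t=\max\Big\{\tfrac32(d-K-1),\ \tfrac54s_{r+1}\Big\}.\tag{2}$$

The estimate $\hat\theta_k$ is column $k$ of $\hat X$ divided by $\sqrt{n_k}$. This is a positive-part Efron–Morris (1972) estimator with a larger, data-dependent threshold. The following bound makes it optimal for all test mixtures at once.

**Proposition 3.4 (Error in Every Direction).** *Let $d\ge100K$, and let $\Pi$ be an orthogonal projector of rank $r$ with $X\Pi=X$. Then*

$$\mathbb E\,(\hat X-X)^\top(\hat X-X)\preceq d\,\Pi+r\,(I-\Pi).$$

No condition on signal strength or task diversity is needed. The same constants govern i.i.d. mixing.

**Corollary 3.5 (I.I.D. Mixing and Regression).** *Let $d\ge100K$, restrict Model 3.1 to $\|\theta_k\|\le1$, and draw task indices i.i.d. from $q$. As $N\to\infty$, the minimax error is $1+o(1)$ times the right side of (1). Every adaptive strategy has worst-case error at least $1-o(1)$ times the value $R_N^*(p)$ in Corollary 3.3. Both statements also hold for regression examples $x\sim\mathcal N(0,I_d)$, $y\sim\mathcal N(\langle\theta_k,x\rangle,1)$.*

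The proofs are in Appendices A.1 and A.2.

## 4 Shared Sparsity

The other transfer setting named by Medvedev et al. can be handled with classical results on sparse estimation.

**Model 4.1 (Shared Sparsity).** The vectors $\theta_k\in\mathbb R^d$ are supported on a common unknown set of $m$ coordinates.

**Proposition 4.2 (Shift Does Not Improve the Leading Term).** *In Model 4.1, fix $K$ and let $d/m\to\infty$. Uniformly in $N,p,q$,*

$$R_N^{\rm same}(p)=(2+o(1))\frac{m\log(d/m)}N,\qquad R_N(p,q)\ge(1-o(1))\Big(\max_k\frac{p_k}{q_k}\Big)R_N^{\rm same}(p).$$

So matching is optimal to leading order for every test mixture. The proof is in Appendix A.3.

## 5 With Transfer, It's Often Better to Match

We now identify what decides, for a general architecture, whether a shift can help.

**Model 5.1 (Shared Backbone with Linear Heads).** Let $\theta_k=\Phi_k(\beta)a_k$. The backbone $\beta$ ranges over a connected open subset of a Euclidean space. Each $\Phi_k$ is a real-analytic matrix function that is not identically zero. The heads $a_k$ are unconstrained vectors. Write $\xi=(\beta,a_1,\dots,a_K)$.

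For example, $\theta_k$ can list the outputs of head $k$ of a network with analytic activations on a fixed set of inputs. Model 3.1 and independent tasks are also special cases.

For $S\subseteq[K]$, let $\rho(S)$ be the largest rank of the Jacobian of $\xi\mapsto(\theta_k)_{k\in S}$. This is the number of parameters that the tasks in $S$ use. Put $D=\rho([K])$. Call $\xi$ *regular* if it attains all these ranks. By analyticity, the regular points form an open set of full measure. Define

$$B=\{\ell\in\mathbb R^K:\ \ell([K])=D,\ \ \ell(S)\le\rho(S)\text{ for all }S\},\qquad F(w)=\max_{\ell\in B}\langle w,\ell\rangle.$$

Being a rank function at any regular point, $\rho$ is monotone and submodular. In particular, $B$ consists of nonnegative vectors. By the greedy theorem of Edmonds (1970), for any ordering of the tasks the increments of $\rho$ form a point of $B$. If the tasks are numbered so that $w_1\ge\dots\ge w_K$, then

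$$F(w)=\sum_jw_j\big(\rho([j])-\rho([j-1])\big).\tag{3}$$

In this generality we measure performance by the local asymptotic minimax error:

$$f_\xi(p,q)=\lim_{\delta\to0}\limsup_{N\to\infty}\,N\inf_{\mathcal A}\sup_{\|\xi'-\xi\|\le\delta}L_N(p,q;\mathcal A,\theta(\xi')),\qquad R^{\rm loc}(p,q)=\sup_{\xi\text{ regular}}f_\xi(p,q).$$

**Theorem 5.2 (General Mixing Law).** *In Model 5.1, $R^{\rm loc}(p,q)=F(p/q)$. Also, $R_N(p,q)\ge F(p/q)/N$ for every $N$.*

**Theorem 5.3 (The Largest Benefit of Shift).** *Let $\ell^*$ attain $V(p)=\max_{\ell\in B}(\sum_k\sqrt{p_k\ell_k})^2$.*

1. *The minimum of $R^{\rm loc}(p,\cdot)$ is $V(p)$, attained only at $q_k^*\propto\sqrt{p_k\ell^*_k}$.*
2. *There is a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_J=[K]$ such that $q^*$ is proportional to $p$ within each block $C_j=S_j\setminus S_{j-1}$, and*
$$q^*(C_j)\propto\sqrt{p(C_j)\big(\rho(S_j)-\rho(S_{j-1})\big)}.$$
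3. *Neither adapting the mixture nor tailoring it to the problem beats $V(p)$ in the worst case. That is, $R_N^{\rm ad}(p)\ge V(p)/N$ for every $N$, and $\sup_{\xi\text{ regular}}\inf_qf_\xi(p,q)=V(p)$.*

The square-root rule thus applies between blocks of tasks, and within a block one should match. Since $R^{\rm loc}(p,p)=D$, the best shift multiplies the error by exactly $V(p)/D$.

**Corollary 5.4 (When Matching Is Optimal).** *The mixture $q=p$ minimizes $R^{\rm loc}(p,\cdot)$ if and only if*

$$p(S)\le\rho(S)/D\qquad\text{for all }S\subseteq[K].\tag{4}$$

*In that case $R^{\rm loc}(p,q)\ge D\sum_kp_k^2/q_k$ for all $q$. The mixtures satisfying (4) have positive measure in the simplex if and only if $\rho(S)+\rho(S^c)>D$ for every nonempty proper subset $S$.*

The quantity $\rho(S)+\rho(S^c)-D$ counts the parameters that the two groups share. So, in this minimax sense, mismatch almost always helps precisely when there is no transfer across some split of the tasks.

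For example, suppose the backbone has $D_0$ parameters, each head has $r$, and each task has $\rho(\{k\})=D_0+r$. Then $\rho(S)=D_0+r|S|$ for nonempty $S$, and

$$R^{\rm loc}(p,q)=D_0\max_k\frac{p_k}{q_k}+r\sum_k\frac{p_k}{q_k}.$$

A shift helps only if some task has test proportion below $r/(D_0+rK)$.

**Comparison with the Standard Transfer Model.** Take $r=1$ in Model 3.1, with $\theta_k=c_ku$, $\|u\|=1$ and all $c_k\neq0$. Lemma B.2 gives

$$f_\xi(p,q)=\sum_k\frac{p_k}{q_k}+(d-1)\frac{\sum_kp_kc_k^2}{\sum_kq_kc_k^2}.$$

If all $|c_k|$ are equal, the second term is constant, as Model 6.1 of Medvedev et al. postulates. If instead $c_k^2=D-1/p_k>0$, all partial derivatives of this convex function of $q$ equal $-D$ at $q=p$, so matching is optimal. In our opening example these two norms differ by less than 0.5%. The square-root rule is therefore sensitive to very small changes in the problem.

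The proofs are in Appendix B.

## 6 Related Works

**Data Mixture Selection.** The closest work is Medvedev et al. (2025). Our results are consistent with their Theorem 7.2 and show that it has no minimax analogue. For $1/n$ learning curves, their rule is the allocation of Neyman (1934). Dai and Zheng (2026) find that matching is optimal in a model of limited capacity without sampling noise, and that adding noise shifts the optimum. In our setting all error comes from sampling noise. Wu et al. (2026) determine the minimax error of data mixtures, up to a constant factor, for regression over an ellipsoid.

**Multi-Task Representation Learning.** Tripuraneni et al. (2021) and Cai et al. (2026) give rates for learning a shared subspace, and the latter list unequal sample sizes as future work. Chen et al. (2022) and Wang et al. (2023) allocate samples according to their relevance to one target task. Such bounds hold up to constant or logarithmic factors, which cannot decide whether a small shift helps.

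**Matrix Denoising.** For unweighted loss, which corresponds to $q=p$, Donoho and Gavish (2014) bound the asymptotic minimax error within a factor of three. Gavish and Donoho (2017) find asymptotically optimal shrinkers at fixed rank. Comparing mixtures requires sharp control of every weighting, which Proposition 3.4 provides. Its proof starts from an identity in the style of Stein (1974), developed for matrix loss by Matsuda and Strawderman (2022).

**Optimal Design and Polymatroids.** Several of our tools are classical. Lemma B.1 is a van Trees inequality (Gill and Levit, 1995), and Lemma B.2 is the usual trace criterion of optimal design (Fedorov, 1972). Lemma B.3 is a version of the scaling theorems of Gelfand et al. (1987), Barthe (1998) and Forster (2002). The point $\ell^*$ and its blocks are the lexicographically optimal base of Fujishige (1980) and its partition. The link to data mixing is that linear heads supply exactly the rescalings these theorems require.

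## 7 Summary

We determined how much a mismatched mixture can improve worst-case test error when tasks share parameters. The answer is the factor $V(p)/D$, which equals one on an explicit polytope of test mixtures. Our lower bounds hold at every budget and against adaptive mixing. The matching upper bound holds at every budget for shared representations with $d\ge100K$, a constant we did not optimize. For general architectures it is asymptotic and concerns regular parameters. All results are for squared loss with known Gaussian noise.

## References

- F. Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*
- T. Cai, A. Chakraborty, S. Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
- Y. Chen, K. Jamieson, S. Du (2022). Active multi-task representation learning. *ICML*.
- R. Dai, S. Zheng (2026). Explaining data mixing scaling laws. arXiv:2606.08167.
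- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- D. Donoho, M. Gavish (2014). Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*
- D. Donoho, I. Johnstone, J. Hoch, A. Stern (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B*.
- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
- B. Efron, C. Morris (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*.
- V. Fedorov (1972). *Theory of Optimal Experiments*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
- S. Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*
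- M. Gavish, D. Donoho (2017). Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory*.
- I. Gelfand, M. Goresky, R. MacPherson, V. Serganova (1987). Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.*
- R. Gill, B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- I. Johnstone (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Monograph draft.
- T. Matsuda, W. Strawderman (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*.
- M. Medvedev, K. Lyu, Z. Li, N. Srebro (2025). Shift is good: mismatched data mixing improves test performance. arXiv:2510.25108.
- J. Neyman (1934). On the two different aspects of the representative method. *J. R. Stat. Soc.*
- C. Stein (1974). Estimation of the mean of a multivariate normal distribution. *Proc. Prague Symp. Asymptotic Statistics*.
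- N. Tripuraneni, C. Jin, M. Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- Y. Wang, Y. Chen, K. Jamieson, S. Du (2023). Improved active multi-task representation learning via Lasso. *ICML*.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

## A Proofs for Shared Representations and Sparsity

Appendix A.2 uses Appendix B, which is independent of this appendix.

### A.1 Error in Every Direction

Put $\nu=d-K-1$, $b=K-r$, $\mu=\frac65\nu$ and $\Sigma=Y^\top Y$. The assumption $d\ge100K$ and definition (2) give

$$\nu\ge\max\{197,\ 98K,\ 25(b+2)\},\qquad t=\tfrac54\max\{\mu,s_{r+1}\}.$$

Almost surely the eigenvalues $s_i$ are positive, distinct and different from $t$. We use two families of functions of the eigenvalues:

$$\tau_i=\min(s_i,t),\qquad \kappa_i=\kappa(s_i),\quad\text{where }\kappa(s)=\begin{cases}(s-t)^2/(s-\mu),&s>t,\\0,&s\le t.\end{cases}$$

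For $\gamma\in\{\tau,\kappa\}$, let $g_\gamma=Y\sum_i(\gamma_i/s_i)v_iv_i^\top$. Then $\hat X=Y-g_\tau$.

**Lemma A.1 (Directional Stein Identity).** *Let $e$ be a fixed unit vector and $e_i=\langle e,v_i\rangle$. For $\gamma\in\{\tau,\kappa\}$,*

$$\mathbb E\langle(Y-X)e,\,g_\gamma e\rangle=\mathbb E\sum_ie_i^2\,\mathcal L_i\gamma,\qquad \mathcal L_i\gamma=\frac{\nu\gamma_i}{s_i}+2\frac{\partial\gamma_i}{\partial s_i}+\sum_{j\ne i}\frac{\gamma_i-\gamma_j}{s_i-s_j}.$$

*Proof.* The functions $\min(1,t/s)$ and $\kappa(s)/s$ are bounded and jointly Lipschitz on $s\ge0$, $t\ge\frac32\nu$. Lipschitz functions act on symmetric matrices as Lipschitz maps in Frobenius norm. So $g_\gamma$ is locally Lipschitz with polynomially bounded derivatives. By Gaussian integration by parts, the left side is the expected divergence of $g_\gamma e$ with respect to $Ye$.

Write $\phi_i=\gamma_i/s_i$ and $M=\sum_i\phi_iv_iv_i^\top$. Along $\dot Y=ue^\top$, the derivative of $g_\gamma e$ is $u\,e^\top Me+Y\dot Me$. We sum its inner product with $u$ over an orthonormal basis of $\mathbb R^d$ containing the vectors $u_i=Yv_i/\sqrt{s_i}$. The first term contributes $d\sum_i\phi_ie_i^2$.

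For basis vectors other than the $u_i$ we have $\dot\Sigma=0$. For $u=u_i$ we have $\dot\Sigma=\sqrt{s_i}(ev_i^\top+v_ie^\top)$. Only the eigenvalue $s_i$ moves to first order, and in the eigenbasis

$$\dot M_{ii}=2\sqrt{s_i}\,e_i\frac{\partial\phi_i}{\partial s_i},\qquad \dot M_{ij}=\sqrt{s_i}\,e_j\frac{\phi_i-\phi_j}{s_i-s_j}\quad(j\ne i).$$

Since $u_i^\top Y\dot Me=\sqrt{s_i}\sum_j\dot M_{ij}e_j$, the total coefficient of $e_i^2$ is

$$d\phi_i+2s_i\frac{\partial\phi_i}{\partial s_i}+\sum_{j\ne i}s_j\frac{\phi_i-\phi_j}{s_i-s_j}=\mathcal L_i\gamma.\qquad\square$$

**Lemma A.2 (Directions without Signal).** *If $e$ is a unit vector with $Xe=0$, then $\mathbb E\|\hat Xe\|^2\le r$.*

*Proof.* Since $Xe=0$, Lemma A.1 gives $\mathbb E\sum_ie_i^2(\mathcal L_i\kappa-\kappa_i)=0$. Also $\|\hat Xe\|^2=\sum_ie_i^2(s_i-t)_+^2/s_i$. It therefore suffices to prove, for every $i$, the pointwise bound

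$$Q_i:=\frac{(s_i-t)_+^2}{s_i}-\kappa_i+\mathcal L_i\kappa\le r.$$

For $s>t$, put $u=(s-t)/(s-\mu)\in(0,1)$. With $t$ fixed, $\kappa'(s)=2u-u^2\in[0,1]$. So all divided differences of $\kappa$ lie in $[0,1]$. Note that $\kappa_j=0$ for $j>r$.

If $s_i<t$, then $Q_i$ is a sum of divided differences of which at most $r$ are nonzero. Hence $Q_i\le r$.

If $s=s_i>t$, then $i\le r$, so $t$ does not depend on $s_i$. We have $(s-t)^2/s=\kappa_i(1-\mu/s)$, and $s-s_j\ge s/5$ for $j>r$. Therefore

$$Q_i\le(r-1)+2(2u-u^2)-(\mu-\nu-5b)\frac{\kappa_i}s.$$

Here $\mu-\nu-5b\ge10$ and $\kappa_i/s=u^2(s-\mu)/s\ge u^2/5$. Thus $Q_i\le r-(1-2u)^2\le r$. $\square$

**Lemma A.3 (Arbitrary Directions).** *For every unit vector $e$, $\mathbb E\|(\hat X-X)e\|^2\le d$.*

*Proof.* The divided differences of $\tau$ are nonnegative. So is $\partial\tau_i/\partial s_i$, because $t$ does not depend on $s_i$ for $i\le r$, and $\tau_i=s_i$ for $i>r$. By Lemma A.1,

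$$\mathbb E\|(\hat X-X)e\|^2\le d+e^\top(\mathbb E\Psi)e,\qquad\Psi=\sum_i\frac{\tau_i(\tau_i-2\nu)}{s_i}v_iv_i^\top.$$

We show that $\mathbb E\Psi\preceq0$.

Let $P$ project onto the column space of $Y\Pi$, which has dimension $r$ almost surely. Write $\Sigma=A+W$, where $A=Y^\top PY$ and $W=Y^\top(I-P)Y$. The matrix $Y(I-\Pi)$ is pure noise and is independent of $Y\Pi$. Given $Y\Pi$, its images under $P$ and $I-P$ are independent. It follows that $W$ is independent of $A$, and that $\|W\|^{1/2}$ is distributed as the operator norm of a $(d-r)\times b$ standard Gaussian matrix.

Put $\omega=\|W\|/\nu$ and $\bar t=t/\nu$. Since $A$ has rank $r$, Weyl's inequality gives $s_{r+1}\le\nu\omega$. So $\frac32\le\bar t\le\max\{\frac32,\frac54\omega\}$. Moreover,

$$(1+\omega)^{-1}(A+\nu I)^{-1}\preceq(\Sigma+\nu I)^{-1}\preceq(A+\nu I)^{-1}.\tag{5}$$

The eigenvalues of $\Psi$ are $\nu^2\psi(s_i/\nu)/(s_i+\nu)$, where

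$$\psi(x)=\begin{cases}(x+1)(x-2),&x\le\bar t,\\(1+1/x)\,\bar t(\bar t-2),&x>\bar t.\end{cases}$$

We always have $\psi\le(\bar t-2)_+(\bar t+1)$. If $\omega\le1.4$, then $\bar t\le7/4$ and $\psi\le-7/16$. Together with (5), this gives $\Psi\preceq h(\omega)\,\nu^2(A+\nu I)^{-1}$, where

$$h(\omega)=-0.18\cdot\mathbf 1\{\omega\le1.4\}+\big(\tfrac54\omega-2\big)_+\big(\tfrac54\omega+1\big).$$

By independence, it remains to check that $\mathbb Eh(\omega)\le0$.

The operator norm of an $n_1\times n_2$ standard Gaussian matrix exceeds $\sqrt{n_1}+\sqrt{n_2}+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $d-r\le\nu+K$ and $b\le K\le\nu/98$,

$$\Pr[\sqrt\omega>1.11+y]\le e^{-98y^2}\qquad(y\ge0).$$

Taking $y=0.073$ gives $\Pr[\omega\le1.4]\ge0.4$. If $\sqrt\omega=\sqrt{1.6}+y$ with $y\ge0$, then $h(\omega)=z(z+3)$ for $z=\sqrt{10}\,y+\frac54y^2$. Comparing power series gives $h(\omega)\le e^{10y}-1$. Also,

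$$\Pr[\sqrt\omega>\sqrt{1.6}+y]\le e^{-98(0.15+y)^2}\le e^{-2.2-29y}.$$

Hence

$$\mathbb Eh(\omega)\le-0.072+\int_0^\infty10\,e^{10y}e^{-2.2-29y}\,dy<-0.072+0.059<0.\qquad\square$$

*Proof of Proposition 3.4.* Let $O=2\Pi-I$. Then $XO=X$, the matrix $YO$ has the law of $Y$, and $\hat X(YO)=\hat X(Y)O$. So $\mathbb E(\hat X-X)^\top(\hat X-X)$ commutes with $\Pi$. Apply Lemma A.3 on the range of $\Pi$ and Lemma A.2 on its kernel. $\square$

### A.2 The Mixing Law

*Proof of Theorem 3.2.* Model 3.1 is Model 5.1 with $\Phi_k(\beta)=\beta\in\mathbb R^{d\times r}$. The $d\times|S|$ matrices of rank at most $r$ form a variety of dimension

$$\rho(S)=r|S|+(d-r)\min(|S|,r).$$

So (1) follows from Theorem 5.2 and (3). By Proposition 3.4, the error of learner (2) is at most

$$\frac1N\sum_k\frac{p_k}{q_k}\big(r+(d-r)\Pi_{kk}\big).$$

The numbers $\Pi_{kk}$ lie in $[0,1]$ and sum to $r$, so this is at most the right side of (1). $\square$

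*Proof of Corollary 3.3.* The constraints for singletons and their complements read $r\le\ell_k\le d$. They imply the others, because $\rho(S)=\min\{d|S|,\,D-r(K-|S|)\}$. The KKT conditions for maximizing $\sum_k\sqrt{p_k\ell_k}$ over this set give the stated $\ell^*$. Since $NR_N=R^{\rm loc}$, the rest follows from Theorem 5.3 and Corollary 5.4. $\square$

*Proof of Corollary 3.5.* Both kinds of example have Fisher information $I_d$ about their task's vector, which is all that Lemma B.1 uses. Apply that lemma with $c$ small enough to meet the norm constraints, and let $N\to\infty$. The lower bounds then follow as in Appendix B.2.

For the upper bound, fix $\epsilon\in(0,1)$. With probability $1-e^{-\Omega(N)}$, the Gram matrix of each task $k$ is at least $(1-\epsilon)Nq_kI$. (For the examples of Section 2, this matrix is $n_kI$.) On that event, condition on the task indices and covariates. Add independent Gaussian noise to each task's least squares estimate to raise its covariance to $I/((1-\epsilon)Nq_k)$. This is the experiment of Section 2 with budget $(1-\epsilon)N$, so we can apply (2). Off the event, output zero and lose at most one. Finally let $\epsilon\to0$. $\square$

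### A.3 Shared Sparsity

*Proof of Proposition 4.2.* The minimax squared error for an $m$-sparse vector in $\mathbb R^d$ under unit Gaussian noise is $(2+o(1))m\log(d/m)$ as $d/m\to\infty$ (Donoho et al., 1992; Johnstone, 2019, Chapter 8). Setting all tasks to zero except one with the largest $p_k/q_k$ gives the lower bounds.

For $q=p$, the loss is $\|\hat X-X\|_F^2/N$, with $X$ and $Y$ formed as in Section 3. Replace each row $y$ of $Y$ by $(1-\lambda/\|y\|)_+y$, where $\lambda=\sqrt K+\sqrt{2\log(d/m)}$. Each nonzero row of $X$ contributes at most $(\sqrt K+\lambda)^2$ in expectation. By Gaussian concentration, each zero row contributes at most

$$\int_0^\infty2x\,e^{-(\lambda-\sqrt K+x)^2/2}\,dx\le2m/d.$$

The total is $(2+o(1))m\log(d/m)$. $\square$

## B Proofs for the General Case

### B.1 Local Error and Leverage

Fix a regular $\xi$. Let the $D$ columns of $U$ be any basis for the range of the Jacobian of $\theta$ at $\xi$. Let $U_k$ be the block of rows for task $k$, and define

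$$\Gamma(q)=\sum_kq_kU_k^\top U_k,\qquad\ell_k(\xi,q)=q_k\operatorname{tr}\big(U_k^\top U_k\,\Gamma(q)^{-1}\big).$$

The matrix $\sum_{k\in S}U_k^\top U_k$ has rank $\rho(S)$, and the leverages $\ell_k$ do not depend on the basis. Multiplying each head $a_k$ by $c_k>0$ preserves regularity and replaces $U_k$ by $c_kU_k$.

**Lemma B.1 (Lower Bound for Any Mixing Strategy).** *Fix $\epsilon\in(0,1)$ and $\delta>0$. Whenever $c^2N$ is large enough, every mixing strategy and learner have expected loss at least*

$$\frac{1-\epsilon}N\operatorname{tr}\big(\Gamma(p)(\Gamma(\bar q)+\epsilon I)^{-1}\big)$$

*at some $c\,\theta(\xi')$ with $\|\xi'-\xi\|\le\delta$. Here $\bar q$ is a point of the closed simplex. For fixed counts or i.i.d. mixing with proportions $q$, it equals $q$.*

*Proof.* Restrict the parameter to an affine slice through $\xi$ with coordinates $z\in\mathbb R^D$, chosen so that the Jacobian $U(z)$ of $\theta(z)$ satisfies $U(0)=U$. Give $z$ a prior whose density is the square of a smooth function supported near zero. Its Fisher information $I_0$ is finite. Put $\bar U=\mathbb EU(z)$. Make the support small enough that it lies in the $\delta$-ball and that, throughout it,

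$$U_k(z)^\top U_k(z)\preceq U_k^\top U_k+\tfrac\epsilon2I,\qquad\sum_kp_k\bar U_k^\top\bar U_k\succeq(1-\epsilon)\Gamma(p).$$

Draw the data from $c\,\theta(z)$. We may assume that $\hat\theta$ is bounded, by projecting each $\hat\theta_k$ onto a ball containing all possible values of $c\,\theta_k(z)$. Let $\Delta=\hat\theta-c\,\theta(z)$, and let $\sigma$ be the gradient in $z$ of the log joint density. Integration by parts in $z$ gives $\mathbb E\Delta\sigma^\top=c\bar U$.

Given the past, the choice of the next task does not depend on $z$. The scores of the examples are therefore martingale differences. With $\bar q_k=\mathbb En_k/N$ and $c^2N\ge2\|I_0\|/\epsilon$,

$$\mathbb E\sigma\sigma^\top=I_0+c^2\,\mathbb E\sum_kn_kU_k(z)^\top U_k(z)\preceq c^2N\big(\Gamma(\bar q)+\epsilon I\big).$$

The same formula holds for fixed non-integer counts. Taking a Schur complement in the second moment matrix of $(\Delta,\sigma)$ gives

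$$\mathbb E\Delta\Delta^\top\succeq N^{-1}\bar U(\Gamma(\bar q)+\epsilon I)^{-1}\bar U^\top.$$

Sum the traces of the diagonal blocks with weights $p_k$. This bounds the loss averaged over the prior, and hence the loss at some point of its support. $\square$

**Lemma B.2 (Local Error).** *We have*

$$f_\xi(p,q)=\operatorname{tr}\big(\Gamma(p)\Gamma(q)^{-1}\big)=\sum_k\frac{p_k}{q_k}\,\ell_k(\xi,q).$$

*Proof.* Lemma B.1 with $c=1$ gives the lower bound.

For the upper bound, put $x_k=\sqrt{q_k}\,\theta_k$, so that we observe $x+Z/\sqrt N$ with $Z$ standard Gaussian. By the constant rank theorem, for small $\delta$ the possible values of $x$ lie in the relative interior of a compact piece of a smooth $D$-dimensional manifold. Let $\hat x$ be a point of that piece nearest to the observation. Then $\|\hat x-x\|\le2\|Z\|/\sqrt N$.

Near these values of $x$ the nearest-point map is smooth, and its derivative at $x$ is the orthogonal projector $P_x$ onto the tangent space. By dominated convergence, $N\,\mathbb E\|\hat x_k-x_k\|^2$ tends to the trace of block $k$ of $P_x$, uniformly in $x$. At $\xi$ this block is $q_kU_k\Gamma(q)^{-1}U_k^\top$, with trace $\ell_k(\xi,q)$. Let $\delta\to0$. $\square$

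**Lemma B.3 (Leverages Fill the Polytope).** *For each $q$, the closure of $\{\ell(\xi,q):\xi\text{ regular}\}$ is $B$.*

*Proof.* Choose the basis so that $\Gamma(q)=I$. The matrix $\sum_{k\in S}q_kU_k^\top U_k$ lies between $0$ and $I$ and has rank $\rho(S)$. Its trace is at most $\rho(S)$, with equality for $S=[K]$. So $\ell(\xi,q)\in B$.

Conversely, fix $\ell\in B$ and a regular $\xi$, and let

$$\Lambda(y)=\log\det\sum_ke^{y_k}U_k^\top U_k.$$

Its gradient at $y$ is the leverage vector obtained by scaling the heads with $c_k^2=e^{y_k}/q_k$. Let $\gamma>0$ be the least nonzero eigenvalue among all the matrices $\sum_{k\in S}U_k^\top U_k$. Number the tasks so that $y_1\ge\dots\ge y_K$. For each $j$, the matrix in the determinant has at least $\rho([j])$ eigenvalues of size at least $\gamma e^{y_j}$. By (3),

$$\Lambda(y)\ge D\log\gamma+F(y)\ge D\log\gamma+\langle y,\ell\rangle.$$

So for each $\epsilon>0$, the function $\Lambda(y)-\langle y,\ell\rangle+\epsilon\sqrt{1+\|y\|^2}$ has a minimizer. At that point $\|\nabla\Lambda(y)-\ell\|\le\epsilon$. $\square$

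### B.2 Proofs of the Main Theorems

*Proof of Theorem 5.2.* Lemmas B.2 and B.3 give $R^{\rm loc}(p,q)=F(p/q)$. Now fix $N$. The model contains $c\,\theta(\xi')$ for every $c>0$, so Lemma B.1 applies with $c$ large. Letting $\epsilon\to0$ gives $NR_N(p,q)\ge f_\xi(p,q)$ for every regular $\xi$. $\square$

*Proof of Theorem 5.3.* Since each $\rho(\{k\})\ge1$, the average of the greedy points of $B$ is positive. The square root has infinite slope at zero, so $\ell^*$ is positive too. Put $h_k=\sqrt{p_k/\ell_k^*}$ and $V=V(p)$. First-order optimality of $\ell^*$ gives

$$F(h)=\langle h,\ell^*\rangle=\sqrt V.\tag{6}$$

*Part 1.* By Cauchy–Schwarz, $F(p/q)\ge\sum_kp_k\ell_k^*/q_k\ge V$, and the last inequality is strict unless $q=q^*$. Since $p/q^*=\sqrt V\,h$, equation (6) gives $F(p/q^*)=V$.

*Part 2.* Let $\eta_1>\dots>\eta_J$ be the distinct values of $h$. Put $\eta_{J+1}=0$ and $S_j=\{k:h_k\ge\eta_j\}$. Summation by parts in (3) and (6) gives

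$$\sum_j(\eta_j-\eta_{j+1})\big(\rho(S_j)-\ell^*(S_j)\big)=0.$$

Every term is nonnegative, so $\ell^*(S_j)=\rho(S_j)$ for all $j$. On $C_j$, the vectors $p$, $\ell^*$ and $q^*$ are proportional. Hence $q^*(C_j)\propto\sqrt{p(C_j)\ell^*(C_j)}$, as claimed.

*Part 3.* By Lemma B.3, choose regular points $\xi_i$ with $\ell(\xi_i,p)\to\ell^*$. At each one, choose the basis so that $\Gamma(p)=I$, and put $G_k^{(i)}=p_kU_k^\top U_k$. Along a subsequence these matrices converge to $G_k\succeq0$, with $\sum_kG_k=I$ and $\operatorname{tr}G_k=\ell_k^*$.

The matrix $\sum_{k\in S_j}G_k$ lies between $0$ and $I$, has rank at most $\rho(S_j)$, and has trace $\rho(S_j)$. It is therefore an orthogonal projector. These projectors increase with $j$, so the matrices $\sum_{k\in C_j}G_k$ are mutually orthogonal projectors. Consequently $H=\sum_kh_kG_k$ satisfies $HG_k=h_kG_k$, which gives

$$\operatorname{tr}H=\sqrt V,\qquad\operatorname{tr}(H^2G_k)=p_k.$$

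For $M\succ0$, Cauchy–Schwarz gives $(\operatorname{tr}H)^2\le\operatorname{tr}(M^{-1})\operatorname{tr}(H^2M)$. At $\xi_i$ we have $\Gamma(\bar q)=\sum_k(\bar q_k/p_k)G_k^{(i)}$. So for every $\bar q$ in the closed simplex,

$$\operatorname{tr}\big((\Gamma(\bar q)+\epsilon I)^{-1}\big)\ge\frac{V}{\max_k\operatorname{tr}(H^2G_k^{(i)})/p_k+\epsilon\operatorname{tr}H^2}.$$

The right side does not depend on $\bar q$, and it tends to $V$ as $\epsilon\to0$ and $i\to\infty$. Lemma B.1 with $c$ large now gives $R_N^{\rm ad}(p)\ge V/N$. Lemma B.2 gives $\sup_\xi\inf_qf_\xi(p,q)\ge V$, and Part 1 gives the reverse inequality. $\square$

*Proof of Corollary 5.4.* We have $R^{\rm loc}(p,p)=D$. By Cauchy–Schwarz, $V(p)\le D$, with equality exactly when $Dp\in B$. This is condition (4). Under it, $F(p/q)\ge\langle p/q,Dp\rangle=D\sum_kp_k^2/q_k$.

Submodularity gives $\rho(S)+\rho(S^c)\ge D$ for all $S$. If equality holds for a nonempty proper $S$, then (4) forces $p(S)=\rho(S)/D$, which defines a null set. Otherwise, for each such $S$, a greedy point that lists $S^c$ first has $\ell(S)=D-\rho(S^c)<\rho(S)$. The average of these points satisfies all the constraints for nonempty proper subsets strictly. So $B/D$ has nonempty interior in the simplex. $\square$
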